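\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\preg}{\overline{\mathcal{R}}}
\newcommand{\tl}{\tilde{\ell}}
\newcommand{\is}{{i^\star}}

\title{Mirror Descent with Corrupted Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Online Mirror Descent (OMD) for prediction with expert advice when the losses are stochastic and the feedback is adversarially corrupted. With entropic regularization, OMD is known to be inferior to Follow the Regularized Leader (FTRL) in this setting, and we determine how far the separation extends. We prove that OMD with a regularizer $\sum_i\psi(p_i)$ has optimal regret, for a fixed number of experts, if and only if $\psi'(0)$ is finite and $\int_0^1(\psi'(x)-\psi'(0))^{-2}\,dx<\infty$. We give an example that is also optimal in the number of experts, simultaneously in the adversarial, stochastic and corrupted regimes. On the instance that was used to separate the two frameworks, it outperforms FTRL by an unbounded factor, whatever regularizers FTRL uses. Finally, we find the exact order of the regret of entropic OMD, which is suboptimal even without corruption.
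\end{abstract}

\section{Introduction}

In prediction with expert advice, a learner repeatedly distributes its weight among $N$ experts and competes with the best of them. Over $T$ rounds of adversarial losses the optimal regret is $\Theta(\sqrt{T\log N})$. When the losses are i.i.d.\ and the best expert leads by a gap $\Delta$, it is $\Theta(\log(N)/\Delta)$, and Multiplicative Weights with decreasing step sizes attains both rates \citep{mg}. \citet{amir} showed that the same algorithm has the optimal pseudo regret $O(\log(N)/\Delta+C)$ when an adversary corrupts the feedback by a total amount $C$. \citet{ito} then obtained the optimal rate $\log(N)/\Delta+\sqrt{C\log(N)/\Delta}$ for regret measured on the corrupted losses.

These results concern the Follow the Regularized Leader (FTRL) form of the algorithm. \citet{amir} discovered that its Online Mirror Descent (OMD) form can suffer regret $\Omega(C/\Delta)$. Other evidence also favours FTRL. Entropic OMD with step sizes $1/\sqrt t$ can have linear adversarial regret \citep{op}. Euclidean OMD has regret $\Omega(\sqrt T)$ on a stochastic instance with a constant gap, where Euclidean FTRL has constant regret \citep{al}. \citet{fang} repair the adversarial guarantee of OMD by adding a stabilization step, which under simple conditions reproduces the iterates of FTRL. These works leave open whether the separation under corruption extends to every regularizer.

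In this work we answer this question for separable regularizers $\sum_i\psi(p_i)$. Our main result is that, for any fixed $N$, OMD with step sizes $\alpha/\sqrt t$ has regret $O(1/\Delta+C)$ exactly when
\begin{equation}\label{eq:test}
\psi'(0)>-\infty
\qquad\text{and}\qquad
\int_0^1\frac{dx}{(\psi'(x)-\psi'(0))^2}<\infty .
\end{equation}
If \eqref{eq:test} fails, no nonincreasing step sizes give both $O(\sqrt T)$ adversarial regret and bounded stochastic regret. The entropy violates the first condition and the Euclidean regularizer violates the second. Between them lie the powers $x^q$ with $1<q<3/2$, which satisfy both. With $q=1+1/(3+\log N)$, unmodified OMD attains all four of the optimal rates above, including their dependence on $N$.

This example also reverses the separation. On the instance of \citet{amir}, with $C\approx\Delta^{-2}$, entropic OMD has regret $\Omega(\Delta^{-3})$. FTRL with any symmetric regularizers has regret $\Omega(\Delta^{-2})$, whereas our example has regret $O(\Delta^{-1})$.

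Two forms of the separation survive, and we prove tight bounds for both. First, the worst-case regret of entropic OMD is $\Theta\big((C+\log N\log(1/\Delta))/\Delta\big)$. For $C=0$, \citet{amir} gave the upper bound $O(\Delta^{-1}\log N\log^2(\Delta^{-1}\log N))$. Our result removes its $\log\log N$ terms and one factor of $\log(1/\Delta)$, and shows that the other factor is necessary. Second, $\psi$ has to depend on $N$. No single $\psi$ gives OMD an anytime regret of $O(\sqrt{T\log N})$ for all $N$, as the entropy does for FTRL.

Our example uses an exponent $q\approx1+1/\log N$, a classical device for worst-case bounds \citep{gentile}. Its analysis adapts the self-bounding technique of \citet{gaillard}, \citet{zs} and \citet{amir}. The characterization needs a different argument, since it assumes no regularity of $\psi''$ near zero. We find a scalar function of the iterate that, after rescaling, is dominated by two queues, one fed by the noise and the other by the corruption. The lower bounds in the characterization extend the examples of \citet{amir} and \citet{al}. In a related direction, \citet{azizian} show that boundary geometry governs last-iterate convergence rates of mirror methods in stochastic variational inequalities.

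\section{Preliminaries}

\subsection{Problem setup}

There are $N\ge2$ experts. On round $t$ the learner picks $p_t$ in the simplex $\mathcal S_N$ and then observes $\tl_t\in[0,1]^N$. In the \emph{adversarial} setting these vectors are arbitrary, and the regret is
\[
\reg_T=\sum_{t=1}^Tp_t\cdot\tl_t-\min_i\sum_{t=1}^T\tl_{t,i}.
\]
In the \emph{corrupted stochastic} setting, vectors $\ell_t\in[0,1]^N$ are drawn i.i.d.\ with mean $\mu$. An adversary chooses $\tl_t$ after seeing $\ell_1,\dots,\ell_t$, subject to $\sum_t\|\tl_t-\ell_t\|_\infty\le C$. The best expert $\is$ is unique, and we write $\Delta_i=\mu_i-\mu_\is$ and $\Delta=\min_{i\ne\is}\Delta_i$. The pseudo regret is
\[
\preg_T=\sum_{t=1}^T\sum_{i=1}^Np_{t,i}\Delta_i .
\]
The \emph{stochastic} setting is the case $C=0$. The learner knows none of $T$, $\Delta$ and $C$. Logarithms are natural, $y_+=\max\{y,0\}$, and $e_i$ is the $i$th vertex of $\mathcal S_N$.

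\subsection{Online Mirror Descent}

A \emph{potential} is a function $\psi\in C^2((0,1])$ with $\kappa:=\inf\psi''>0$. We write $\psi'(0)$ for the limit of $\psi'$ at zero, and call $\psi$ \emph{steep} if $\psi'(0)=-\infty$. For a potential that is not steep we define
\[
h(x)=\psi'(x)-\psi'(0),\qquad H=h(1),\qquad J_T=\int_0^1\min\{T,h(x)^{-2}\}\,dx .
\]
Thus \eqref{eq:test} says that $\psi$ is not steep and $\sup_TJ_T<\infty$.

Let $R(p)=\sum_i\psi(p_i)$, let $D_R$ be its Bregman divergence, and let $\eta_1\ge\eta_2\ge\dots>0$ be step sizes fixed in advance. OMD starts from the uniform vector $p_1$ and plays
\[
p_{t+1}=\arg\min_{p\in\mathcal S_N}\big\{\eta_t\,\tl_t\cdot p+D_R(p,p_t)\big\}.
\]
The optimality conditions state that, for some scalar $\lambda_t$,
\begin{equation}\label{eq:kkt}
\psi'(p_{t+1,i})=\max\big\{\psi'(0),\ \psi'(p_{t,i})-\eta_t\tl_{t,i}+\lambda_t\big\}\qquad\forall\,i\in[N].
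\end{equation}
Here $\lambda_t\in[0,\eta_t]$, since otherwise the total weight would change. We use the following standard bounds.

\begin{lemma}[{see \citealp[Chapter 6]{orabona}}]\label{lem:std}
For all $i$ and $t$,
\[
\eta_t\,\tl_t\cdot(p_{t+1}-e_i)\le D_R(e_i,p_t)-D_R(e_i,p_{t+1}).
\]
If $R$ is $\nu$-strongly convex on $\mathcal S_N$ with respect to $\|\cdot\|_1$, then
\[
\reg_T\le\frac{1}{\eta_T}\max_{i,\,t\le T}D_R(e_i,p_t)+\frac1{2\nu}\sum_{t=1}^T\eta_t .
\]
\end{lemma}

One may always take $\nu=\kappa/N$. If $\psi$ is not steep, then $D_R(e_i,p)\le(\nabla R(e_i)-\nabla R(p))\cdot(e_i-p)\le2H$, so the step sizes $\alpha/\sqrt t$ give $\reg_T=O(\sqrt T)$.

\section{Main Results}

We first construct an optimal instance of OMD. We then characterize the potentials that are optimal for fixed $N$, and finally return to the comparison with FTRL.

\subsection{A warm-up: an optimal mirror descent algorithm}

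Throughout this subsection, let
\begin{equation}\label{eq:alg}
k=3+\log N,\qquad\psi(x)=\frac{k}{k+1}\,x^{1+1/k},\qquad\eta_t=\frac1{\sqrt{kt}} .
\end{equation}
The update is $p_{t+1,i}=\big(p_{t,i}^{1/k}-\eta_t\tl_{t,i}+\lambda_t\big)_+^k$.

\begin{theorem}\label{thm:opt}
OMD with the choices \eqref{eq:alg} satisfies, for all $T$,
\[
\reg_T\le18\sqrt{kT}\qquad\text{and}\qquad\E[\preg_T]\le\frac{700k}{\Delta}+4C
\]
in the adversarial and corrupted stochastic settings respectively. More generally, if the total corruption after round $s$ is at most $C'$, then for all $T>s$, whatever the earlier corruption,
\[
\E[\preg_T-\preg_s]\le\frac{700k}{\Delta}+2\sqrt{ks}+4C'.
\]
\end{theorem}

Fix any expert $\is$, and write $x_t=1-p_{t,\is}$ and $\varepsilon_t=k\eta_t=\sqrt{k/t}$. The proof uses two observations. The first bounds the divergence by the weight of the other experts.

\begin{observation}\label{obs:div}
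$D_R(e_\is,p_t)\le x_t$.
\end{observation}

\begin{proof}
We have $D_R(e_\is,p)=\frac1{k+1}\big(k+\sum_ip_i^{1+1/k}\big)-p_\is^{1/k}\le1-p_\is$.
\end{proof}

The second bounds the movement $V_t=\sum_{i\ne\is}|p_{t+1,i}-p_{t,i}|$.

\begin{observation}\label{obs:move}
For every $a\ge\varepsilon_t$ we have $V_t\le e\,\varepsilon_t\,(x_t/a+Na^{k-1})$. Moreover, $V_t\le8\varepsilon_t$.
\end{observation}

\begin{proof}
The number $\theta_i=p_{t,i}^{1/k}$ changes by at most $\eta_t\le a/k$. Hence
\[
|p_{t+1,i}-p_{t,i}|\le k\eta_t(\theta_i+a/k)^{k-1}\le e\,\varepsilon_t\max\{\theta_i,a\}^{k-1}\le e\,\varepsilon_t\,(p_{t,i}/a+a^{k-1}),
\]
and we sum over $i\ne\is$. If $\varepsilon_t\le1/e$, the second claim follows by taking $a=1/e$, since $Ne^{-(k-1)}=e^{-2}$. Otherwise $V_t\le2\le8\varepsilon_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Subtracting $\tl_{t,\is}$ from every coordinate shows that $\tl_t\cdot(p_t-p_{t+1})\le V_t$. Divide the first inequality of Lemma~\ref{lem:std} by $\eta_t$ and sum by parts. Since $1/\eta_t-1/\eta_{t-1}\le\varepsilon_t$, with $1/\eta_0=0$, Observation~\ref{obs:div} gives
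\begin{equation}\label{eq:sum}
\sum_{t=s+1}^T\tl_t\cdot(p_t-e_\is)\le\sqrt{ks}+\sum_{t=s+1}^T(\varepsilon_tx_t+V_t).
\end{equation}
Each summand on the right is at most $9\varepsilon_t$. Taking $s=0$ proves the adversarial bound.

Now fix an integer $\tau\ge9k$. The summands with $t\le\tau$ total at most $18\sqrt{k\tau}$. For $t>\tau$ apply Observation~\ref{obs:move} with $a=e^{-1}\sqrt{\tau/t}$. As $k\ge3$, we get
\[
\varepsilon_tx_t+V_t\le(1+e^2)\sqrt{k/\tau}\;x_t+e^{-1}\sqrt k\,\tau\,t^{-3/2}.
\]
The last terms sum over $t>\tau$ to at most $\sqrt{k\tau}$, so
\begin{equation}\label{eq:self}
\sum_{t=s+1}^T\tl_t\cdot(p_t-e_\is)\le\sqrt{ks}+19\sqrt{k\tau}+9\sqrt{k/\tau}\sum_{t=s+1}^Tx_t .
\end{equation}
Let $\is$ be the best expert and $\tau=\lceil324k/\Delta^2\rceil$. The right side is then at most $\sqrt{ks}+350k/\Delta+\frac12(\preg_T-\preg_s)$. Since $p_t$ is independent of $\ell_t$, the left side has expectation at least $\E[\preg_T-\preg_s]-2C'$. Rearranging completes the proof.
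\end{proof}

The algorithm also attains the rate of \citet{ito}. Let $X=\sum_{t\le T}x_t\le\preg_T/\Delta$, and take $s=0$ and $\tau=\lceil\max\{9k,X\}\rceil$ in the pathwise bound \eqref{eq:self}. By Jensen's inequality, the expected regret against $\is$ on the corrupted losses is $O(k+\sqrt{k\,\E X})=O(k/\Delta+\sqrt{kC/\Delta})$.

\subsection{General analysis with arbitrary potentials}

We now state our main result. In this subsection and its deferred proofs, constants may depend on $\psi$, $N$ and the step sizes, but not on $T$, $C$ or the loss distribution.

\begin{theorem}\label{thm:char}
For any $N\ge2$ and any potential $\psi$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\psi$ satisfies \eqref{eq:test}.
\item[(b)] For some (equivalently, every) $\alpha>0$, OMD with $\eta_t=\alpha/\sqrt t$ has $\E[\preg_T]=O(1/\Delta+C)$ in the corrupted stochastic setting.
\item[(c)] For some nonincreasing step sizes, OMD has $\reg_T=O(\sqrt T)$ in the adversarial setting and $\sup_T\E[\preg_T]<\infty$ on every stochastic instance.
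\end{enumerate}
\end{theorem}

The proof requires four lemmas. The first two show that when $\psi$ is not steep, the regret grows with the horizon exactly as $J_T$ does. The upper bound is the key step.

\begin{lemma}\label{lem:upper}
If $\psi$ is not steep and $\eta_t=\alpha/\sqrt t$, then $\E[\preg_T]=O(J_T/\Delta+C)$.
\end{lemma}

\begin{lemma}\label{lem:lower}
If $\psi$ is not steep and $\inf_t\eta_t\sqrt t>0$, then there are a stochastic instance with $\Delta=1/2$ and a constant $c>0$ such that $\E[\preg_T]\ge cJ_T-1$ for all $T$.
\end{lemma}

For example, when $\psi(x)=x^q$ the growth is
\[
J_T=\begin{cases}\Theta(1)&1<q<3/2,\\ \Theta(\log T)&q=3/2,\\ \Theta\big(T^{(2q-3)/(2q-2)}\big)&3/2<q\le2.\end{cases}
\]
Every potential with bounded $\psi''$, such as the shifted entropy $(x+\epsilon)\log(x+\epsilon)$, has $J_T=\Theta(\sqrt T)$.

The third lemma concerns steep potentials. In an \emph{early-attack instance}, $C$ is a positive integer and all suboptimal experts share the same loss on each round. On the first $C$ rounds the adversary reports loss $1$ for $\is$ and loss $0$ for the others, and afterwards it does nothing. For $N=2$ this is the attack of \citet{amir}.

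\begin{lemma}\label{lem:steep}
Let $\psi$ be steep and $\eta_t=\alpha/\sqrt t$. Consider an early-attack instance in which either $C\ge4/\Delta$ or the losses are deterministic. Then $\E[\preg_T]\ge C/(64\Delta)$ for $T\ge2C/\Delta^2$.
\end{lemma}

The last lemma shows that an adversarial guarantee determines the order of the step sizes. For $1\le m<N$ define
\[
\varphi_m(x)=\psi'\Big(\frac xm\Big)-\psi'\Big(\frac{1-x}{N-m}\Big),\qquad\beta=\psi'(3/4)-\psi'(1/4).
\]

\begin{lemma}\label{lem:steps}
Suppose that $\reg_T\le A\sqrt T$ for all $T$ and all loss sequences. Then $\psi$ is not steep, and for all $1\le m<N$ and $x\in(0,1)$,
\[
\frac{\beta}{6A}\le\liminf_{t\to\infty}\eta_t\sqrt t\le\limsup_{t\to\infty}\eta_t\sqrt t\le4A\,\varphi_m'(x).
\]
\end{lemma}

Lemmas~\ref{lem:lower}--\ref{lem:steps} are proved in Section~\ref{sec:lb}. We derive the theorem first, and then prove Lemma~\ref{lem:upper}.

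\begin{proof}[Proof of Theorem~\ref{thm:char}]
If (a) holds, then $J_T$ is bounded and Lemma~\ref{lem:upper} gives (b) for every $\alpha$. Together with Lemma~\ref{lem:std}, this gives (c).

If (b) holds for some $\alpha$, then Lemma~\ref{lem:steep}, with deterministic losses and $C=1/\Delta\to\infty$, shows that $\psi$ is not steep. If (c) holds, then Lemma~\ref{lem:steps} shows that $\psi$ is not steep and that $\inf_t\eta_t\sqrt t>0$. In either case $J_T$ is bounded by Lemma~\ref{lem:lower}, which gives (a).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Fix $i_0\ne\is$ and let $\gamma=\Delta_{i_0}/N$. It suffices to prove
\begin{equation}\label{eq:goal}
\E\sum_{t=1}^Tp_{t,i_0}=O\Big(\frac{J_T}{\gamma^2}+\frac C\gamma\Big),
\end{equation}
since we can then multiply by $\Delta_{i_0}$ and sum over $i_0$. Among the sorted means in $[\mu_\is,\mu_{i_0}]$, two consecutive ones differ by at least $\gamma$. So we can partition $[N]$ into sets $G\ni\is$ and $B\ni i_0$ with $\mu_i-\mu_j\ge\gamma$ for all $i\in B$ and $j\in G$.

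\paragraph{A scalar statistic.}
Let $\sigma=h^{-1}$ on $[0,H]$, extended by $\sigma(y)=0$ for $y<0$ and $\sigma(y)=1+y-H$ for $y>H$. With $\theta_{t,i}=h(p_{t,i})$, the update \eqref{eq:kkt} reads
\[
\theta_{t+1,i}=(\theta_{t,i}-\eta_t\tl_{t,i}+\lambda_t)_+ .
\]
Let $v_t$ be the unique real solution of $\sum_{j\in G}\sigma(\theta_{t,j}+v_t)=1$, which lies in $[0,H]$, and define
\[
u_t=v_t+\max_{i\in B}\theta_{t,i}\in[0,2H].
\]
Clearly $p_{t,i_0}\le\min\{1,\sigma(u_t)\}$. We need two further properties.

First, there is a constant $\rho\in(0,1)$ such that
\begin{equation}\label{eq:rho}
v_t\le\rho\,u_t .
\end{equation}
To see this, let $x=\sum_{i\in B}p_{t,i}$ and let $j$ be the heaviest expert in $G$. Then $v_t\le h(p_{t,j}+x)-h(p_{t,j})$, because this shift restores the missing mass through $j$ alone. If $x\le1/2$, then $p_{t,j}\ge1/(2N)$ and so $v_t\le x\max_{[1/(2N),1]}\psi''$. Otherwise $v_t\le H\le2Hx$. As $x\le(N/\kappa)\max_{i\in B}\theta_{t,i}$, in both cases $v_t$ is at most a constant times $\max_{i\in B}\theta_{t,i}$. This gives \eqref{eq:rho}.

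Second, if $i\in B$, $a\le t$, and $\theta_{r,i}>0$ for all $a<r\le t$, then
\begin{equation}\label{eq:compare}
\theta_{t,i}+v_t\le\theta_{a,i}+v_a+Q,\qquad\text{where }Q=\max_{j\in G}\sum_{r=a}^{t-1}\eta_r(\tl_{r,j}-\tl_{r,i}).
\end{equation}
Indeed, coordinate $i$ is not truncated during these updates, and truncation can only raise the other coordinates. So $\theta_{t,j}-\theta_{a,j}\ge\theta_{t,i}-\theta_{a,i}-Q$ for every $j\in G$. For $w=v_a+Q+\theta_{a,i}-\theta_{t,i}$ this gives
\[
\sum_{j\in G}\sigma(\theta_{t,j}+w)\ge\sum_{j\in G}\sigma(\theta_{a,j}+v_a)=1,
\]
and therefore $v_t\le w$.

\paragraph{Progress over a block.}
Let $n=\lceil K/\gamma^2\rceil$, with the constant $K$ chosen below. Block $b$ consists of the $n$ rounds starting at $s_b=(b-1)n+1$. Let $C_b$ be its total corruption, and put
\[
M_b=\max_{j\in[N]}\ \max_{s_b\le t<s_{b+1}}\Big|\sum_{r=s_b}^t(\ell_{r,j}-\mu_j)\Big|,\qquad d=\alpha\gamma\sqrt n,\qquad d_b=\frac d{\sqrt b}.
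\]
Within a block $b\ge2$ the step sizes lie between $d_b/(\gamma n)$ and $\sqrt2\,d_b/(\gamma n)$. For $s_b\le a\le t\le s_{b+1}$, summation by parts gives $|\sum_{r=a}^{t-1}\eta_r(\ell_{r,j}-\mu_j)|\le2\eta_aM_b$. Hence, in \eqref{eq:compare},
\[
Q\le-\gamma\sum_{r=a}^{t-1}\eta_r+E_b,\qquad\text{where }E_b=\frac{6d_b(M_b+C_b)}{\gamma n}.
\]

Let $\bar u_b=\max_{s_b\le t\le s_{b+1}}u_t$. Given $t$ in this range, take $i\in B$ maximizing $\theta_{t,i}$. Let $a$ be the last time in $[s_b,t]$ with $\theta_{a,i}=0$, or let $a=s_b$ if there is none. Then \eqref{eq:rho} and \eqref{eq:compare} give
\[
u_t\le\max\Big\{u_{s_b}-\gamma\sum_{r=s_b}^{t-1}\eta_r,\ \rho\,\bar u_b\Big\}+E_b .
\]
Write $\Lambda=1/(1-\rho)$. Maximizing over $t$, and then taking $t=s_{b+1}$, we obtain
\begin{equation}\label{eq:block}
\bar u_b\le u_{s_b}+\Lambda E_b,\qquad u_{s_{b+1}}\le\max\{u_{s_b}-d_b,\ \rho\,u_{s_b}\}+\Lambda E_b .
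\end{equation}

\paragraph{Two queues.}
Set $z_b=u_{s_b}/d_b$, $X_b=6\Lambda M_b/(\gamma n)$ and $X_b'=6\Lambda C_b/(\gamma n)$. The $X_b$ are i.i.d., and $X_b\le(6\Lambda/\sqrt K)\,M_b/\sqrt n$. Hoeffding's maximal inequality gives $\Pr(M_b>y\sqrt n)\le2Ne^{-2y^2}$. We can therefore fix $K$, independently of the instance, so that
\[
\E e^{X_b}\le e^{1/2}\qquad\text{and}\qquad4H\le d\le\alpha\sqrt{K+1}.
\]
Since $u_t\le2H$, we have $z_2\le1\le\Lambda$ and $u_{s_{b+1}}(1/d_{b+1}-1/d_b)\le1/4$. Also $\max\{z-1,\rho z\}\le\max\{z,\Lambda\}-1$ for every $z$. Thus \eqref{eq:block} yields
\[
z_{b+1}\le\max\{z_b,\Lambda\}+X_b+X_b'-\tfrac34 .
\]
Define two queues \citep{lindley} by $Y_2=Y_2'=0$ and
\[
Y_{b+1}=(Y_b+X_b-\tfrac12)_+,\qquad Y'_{b+1}=(Y'_b+X'_b-\tfrac14)_+ .
\]
By induction $z_b\le\Lambda+Y_b+Y_b'$. The first part of \eqref{eq:block} then gives
\begin{equation}\label{eq:queues}
\bar u_b\le d_b\,(\Lambda+1+Y_{b+1}+Y'_{b+1}).
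\end{equation}

Call a block $b\ge2$ \emph{affected} if $Y'_{b+1}>0$. A maximal run of $l$ affected blocks starts from an empty queue, so its $X_b'$ sum to more than $l/4$. Hence the affected blocks contain at most $4n\sum_bX_b'\le24\Lambda C/\gamma$ rounds.

For the other queue, $Y_{b+1}=\max_{2\le a\le b+1}\sum_{l=a}^b(X_l-\frac12)$. As $a$ decreases, the exponentials of these sums form a nonnegative supermartingale starting at $1$, so $\Pr(Y_{b+1}>y)\le e^{-y}$. Let $Z$ be a standard exponential variable. Bound $p_{t,i_0}$ by $1$ on the first block and on the affected blocks, and use \eqref{eq:queues} on the rest. This gives
\[
\E\sum_{t=1}^Tp_{t,i_0}\le n+\frac{24\Lambda C}{\gamma}+n\,\E\sum_{b=1}^T\min\Big\{1,\sigma\Big(\frac{d(\Lambda+1+Z)}{\sqrt b}\Big)\Big\}.
\]
Finally, for every $y>0$,
\[
\sum_{b=1}^T\min\{1,\sigma(y/\sqrt b)\}=\int_0^1\#\{b\le T:h(x)\le y/\sqrt b\}\,dx\le(1+y^2)J_T .
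\]
Since $\E Z^2=2$ and $J_T\ge J_1>0$, this proves \eqref{eq:goal}.
\end{proof}

\subsection{The extent of the gap between FTRL and OMD}

We first revisit the instance of \citet{amir}. By FTRL we mean the rule
\[
p_t=\arg\min_{p\in\mathcal S_N}\Big\{p\cdot\sum_{s<t}\tl_s+R_t(p)\Big\},
\]
where $R_1,R_2,\dots$ are any strictly convex functions fixed in advance. They may depend on $C$, $\Delta$ and $T$.

\begin{theorem}\label{thm:reverse}
Consider an early-attack instance with $N=2$, $C\ge4/\Delta$ and $T\ge2C/\Delta^2$. OMD with the choices \eqref{eq:alg} has $\E[\preg_T]\le2\Delta C+O(1/\Delta)$ for both labelings of the experts. Every FTRL algorithm has $\E[\preg_T]\ge C/8$ for at least one labeling, and for both if its regularizers are symmetric.
\end{theorem}

For $C\ge\Delta^{-2}$ the advantage of OMD is thus a factor $\Omega(1/\Delta)$. The reason is that the truncation in \eqref{eq:kkt} discards most of a concentrated attack, while FTRL keeps all of it in its cumulative losses.

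Next we determine the regret of the entropic algorithm. The constants in the following theorem are absolute.

\begin{theorem}\label{thm:entropy}
Let $N\ge2$, $\Delta\le1/64$ and $C\ge0$. For OMD with $\psi(x)=x\log x$ and $\eta_t=\sqrt{\log(N)/t}$, the supremum of $\E[\preg_T]$ over all $T$ and all instances with gap $\Delta$ and corruption at most $C$ is
\[
\Theta\Big(\frac{\log N\,\log(1/\Delta)+C}{\Delta}\Big).
\]
The lower bound holds for every steep potential and every sequence $\eta_t=\alpha/\sqrt t$, even if $\alpha$ depends on $N$, $\Delta$ and $C$.
\end{theorem}

In particular, the advantage of entropic OMD at $C=0$ in the simulations of \citet{amir} does not persist in the worst case as $\Delta\to0$.

Finally, we show that the potential in \eqref{eq:alg} has to depend on $N$. Let $A_\psi(N)\in(0,\infty]$ be the infimum of all $A$ for which some nonincreasing step sizes give OMD the guarantee $\reg_T\le A\sqrt T$ for all $T$ with $N$ experts. The corresponding quantity for entropic FTRL is $O(\sqrt{\log N})$.

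\begin{theorem}\label{thm:dimension}
Every potential satisfies $\sum_{j\ge1}A_\psi(2^j)^{-2}<\infty$. In particular,
\[
\limsup_{N\to\infty}\frac{A_\psi(N)}{\sqrt{\log N\,\log\log N}}=\infty .
\]
Conversely, for every positive nondecreasing sequence $(a_j)$ with $\sum_ja_j^{-2}<\infty$, some potential has $A_\psi(2^j)=O(a_j)$.
\end{theorem}

These three theorems are proved in Sections~\ref{sec:ftrl}--\ref{sec:dim}. Our lower bounds for OMD assume a separable regularizer and step sizes fixed in advance; they make no claim about step sizes chosen from the data.

\section{Proofs}

\subsection{Preliminaries: two reductions}

\paragraph{Two groups of experts.}
Split the experts into a first group of size $N-m$ and a second of size $m$, with equal losses within each group. Let $g_t$ be the observed loss of the second group minus that of the first. Any value in $[-1,1]$ can be realized. By symmetry the weights within each group stay equal. If $x_t$ is the total weight of the second group, the definition of OMD gives
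\begin{equation}\label{eq:1d}
\varphi_m(x_1)=0,\qquad\varphi_m(x_{t+1})=\Pi\big(\varphi_m(x_t)-\eta_tg_t\big).
\end{equation}
Here $\varphi_m$ is strictly increasing and $\Pi$ is the projection onto its range, which is all of $\mathbb R$ if $\psi$ is steep. The regret against the first group is $\sum_tg_tx_t$, and against the second it is $-\sum_tg_t(1-x_t)$.

\paragraph{Steep potentials.}
If $\psi$ is steep and $\eta_t=\alpha/\sqrt t$, then \eqref{eq:kkt} gives
\begin{equation}\label{eq:order}
\psi'(p_{t+1,\is})-\psi'(p_{t+1,i})=\alpha S_{t,i},\qquad S_{t,i}=\sum_{s=1}^t\frac{\tl_{s,i}-\tl_{s,\is}}{\sqrt s}.
\end{equation}
So if $S_{t,i}\le0$ for some $i\ne\is$, then $p_{t+1,\is}\le1/2$, and round $t+1$ adds at least $\Delta/2$ to the pseudo regret.

\subsection{Lower bounds for general potentials}\label{sec:lb}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Take $m=N-1$. As in the Euclidean example of \citet{al}, let $g_t=1$ with probability $3/4$ and $g_t=-1$ otherwise. Since $\psi'$ is bounded and $\psi''$ is bounded on $[1/2,1]$, we have $\psi'(1)-\psi'(1-x)=O(x)$. As $h(x)\ge\kappa x$, there is a constant $K$ with
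\[
\varphi_m(x)-\varphi_m(0)=h(x/m)+\psi'(1)-\psi'(1-x)\le Kh(x)\qquad\forall\,x\in[0,1].
\]
Choose $c_0\in(0,1]$ with $\eta_t\ge Kc_0/\sqrt t$ for all $t$. When $g_t=-1$, \eqref{eq:1d} gives $x_{t+1}\ge x$ for every $x$ with $h(x)\le c_0/\sqrt t$. Therefore
\[
\E[\preg_T]=\frac12\sum_{t=1}^T\E x_t\ge\frac18\int_0^1\#\{1\le t<T:t\le c_0^2/h(x)^2\}\,dx\ge\frac{c_0^2J_T-1}{8}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steep}]
Let $i\ne\is$ and $0\le t\le C/(16\Delta^2)$. If $t\le C$, then $S_{t,i}\le0$. Otherwise
\[
\E S_{t,i}\le-\sqrt C+2\Delta\sqrt t\le-\tfrac12\sqrt C,\qquad\operatorname{Var}S_{t,i}\le\log\frac tC\le2\log\frac1{4\Delta}\le\frac1{2\Delta}.
\]
If $C\ge4/\Delta$, Chebyshev's inequality gives $\Pr(S_{t,i}>0)\le2/(C\Delta)\le1/2$. For deterministic losses this probability is zero. By \eqref{eq:order}, each of at least $C/(16\Delta^2)$ rounds contributes at least $\Delta/4$ in expectation.
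\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steps}]
For the lower bound on the step sizes take $m=N-1$, so that $\varphi_m(1/4)\le-\beta$. Play $g_t=0$ for $T$ rounds and then $g_t=1$ for $T$ rounds. Since $\varphi_m(x_{T+1+j})\ge-j\eta_T$, we have $x_{T+1+j}\ge1/4$ whenever $j\le\beta/\eta_T$. Hence
\[
\tfrac14\min\{T,\beta/\eta_T\}\le A\sqrt{2T}.
\]
For $T>32A^2$ this gives $\eta_T\sqrt T\ge\beta/(6A)$.

For the upper bound fix $m$ and $x$, and write $\varphi=\varphi_m$. Choose $\delta>0$ so that $\varphi^{-1}(\varphi(x)+y)$ exists and is at least $x+y/(2\varphi'(x))$ for all $y\in[0,\delta]$. Since $\sum_t\eta_t=\infty$, the adversary can bring the state to $x$ in some finite number $T_0$ of rounds. On each later pair of rounds $(t,t+1)$, let it play
\[
g_t=-\delta_t/\eta_t,\qquad g_{t+1}=\delta_t/\eta_{t+1},\qquad\text{where }\delta_t=\min\{\delta,\eta_{t+1}\}.
\]
The state moves to $\varphi^{-1}(\varphi(x)+\delta_t)$ and returns to $x$. If $t+1\le T$, the regret of the pair against the first group is at least
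\[
\frac{\delta_t}{\eta_{t+1}}(x_{t+1}-x)\ge\frac{\delta_t^2}{2\eta_{t+1}\varphi'(x)}\ge\frac{\min\{\eta_T,\delta^2/\eta_1\}}{2\varphi'(x)}.
\]
There are $\lfloor(T-T_0)/2\rfloor$ such pairs, and their total regret is at most $A\sqrt T+T_0$. So the minimum equals $\eta_T$ for large $T$, and $\limsup_T\eta_T\sqrt T\le4A\varphi'(x)$.

With the step sizes known, a switching sequence as in \citet{op} excludes steep potentials. The sums $\Sigma_t=\sum_{s\le t}\eta_s$ diverge and are $O(\sqrt t)$. Since $1.9>\sqrt3$, infinitely many $T$ satisfy $\Sigma_{3T}\le1.9\,\Sigma_T$. For such $T$, play $g_t=1$ for $T$ rounds and then $g_t=-1$ for $2T$ rounds. If $\psi$ were steep, we would have $\varphi(x_t)\le-0.1\,\Sigma_T$ for $T<t\le3T$, and so $x_t\le1/4$ once $T$ is large. The regret against the second group would be at least $-T+\frac34\cdot2T=T/2$, a contradiction.
\end{proof}

\subsection{Comparison with FTRL}\label{sec:ftrl}

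\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
For OMD, the first $C$ rounds cost at most $\Delta C$. Theorem~\ref{thm:opt} with $s=C$ and $C'=0$ bounds the rest by $700k/\Delta+2\sqrt{kC}\le701k/\Delta+\Delta C$.

For FTRL, the weight of expert $2$ is a nondecreasing function $f_t(z_t)$ of $z_t=\sum_{s<t}(\tl_{s,1}-\tl_{s,2})$. Couple the two labelings, and let $z_t$ refer to the one in which expert $1$ is best. The weights of the suboptimal expert in the two runs are $f_t(z_t)$ and $1-f_t(-z_t)$. They sum to at least $1$ when $z_t\ge0$.

For $0\le t-1-C\le C/(2\Delta)$ we have $\E z_t\ge C/2$ and $\operatorname{Var}z_t\le C/(2\Delta)$. Chebyshev's inequality gives $\Pr(z_t\ge0)\ge1/2$. The two expected pseudo regrets therefore sum to at least $\frac\Delta2\cdot\frac C{2\Delta}=C/4$. For symmetric regularizers they are equal.
\end{proof}

\subsection{Tight analysis of entropic OMD}

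\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
We start with the lower bound. Lemma~\ref{lem:steep} gives $\lfloor C\rfloor/(64\Delta)$, so it remains to prove $\Omega(\Delta^{-1}\log N\log(1/\Delta))$ without corruption.

Let $\ell_{s,\is}=\frac12-\Delta$, and let $\ell_{s,i}=\frac12(1-\zeta_{s,i})$ for $i\ne\is$, where the $\zeta_{s,i}$ are independent uniform signs. Then $S_{t,i}\le0$ whenever $\sum_{s\le t}\zeta_{s,i}/\sqrt s\ge4\Delta\sqrt t$. Put
\[
r=\Big\lceil\frac{\log N}3\Big\rceil,\qquad t_1=\frac{r\log(1/\Delta)}{64\Delta^2},
\]
and let $r/\Delta\le t\le t_1$. We use a splitting argument in the style of \citet{ms}, dividing the sum according to the residue of $s$ modulo $r$. Each of the $r$ parts has variance at least
\[
\sum_{l=1}^{\lfloor t/r\rfloor}\frac1{lr}\ge\frac{\log(1/\Delta)}r .
\]
A weighted sum of independent signs is symmetric, and its fourth moment is at most three times its squared variance. By the Paley--Zygmund inequality, it is at least half its standard deviation with probability at least $3/32>e^{-3}$. So with probability at least $e^{-3r}\ge e^{-3}/N$,
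\[
\sum_{s\le t}\frac{\zeta_{s,i}}{\sqrt s}\ge\frac12\sqrt{r\log(1/\Delta)}\ge4\Delta\sqrt t .
\]
By independence, some $i\ne\is$ has $S_{t,i}\le0$ with probability at least $1-\exp(-e^{-3}/2)$. Since $t_1\ge4r/\Delta$, there are at least $t_1/2$ admissible values of $t$. By \eqref{eq:order}, $\E[\preg_T]=\Omega(\Delta t_1)$ for $T\ge t_1+1$, as required.

For the upper bound, write $L=\log N$ and $c_s=\|\tl_s-\ell_s\|_\infty\le1$. Omitting the terms with $c_s=0$,
\[
\sum_s\frac{c_s}{\sqrt s}\le\sum_s\frac{c_s}{\sqrt{c_1+\dots+c_s}}\le2\sqrt C .
\]
We bound the noise of the first $\lceil L\rceil$ rounds deterministically, and obtain
\[
S_{t,i}\ge\Delta_i\sqrt t-4\sqrt C-4\sqrt{\lceil L\rceil}-\xi_{t,i},\qquad\xi_{t,i}=\sum_{\lceil L\rceil<s\le t}\frac{\Delta_i-(\ell_{s,i}-\ell_{s,\is})}{\sqrt s}.
\]
Fix $\delta\in[\Delta,1]$ and let $\tau=2^{11}L\log(e/\delta)/\delta^2$. Suppose that $\Delta_i\ge\delta$ and $t\ge\tau+2^{10}C/\delta^2$. Then $4\sqrt C+4\sqrt{\lceil L\rceil}\le\delta\sqrt t/4$. We have $p_{t+1,i}\le\min\{1,e^{-\sqrt LS_{t,i}}\}$, so Hoeffding's inequality for the event $\xi_{t,i}>\delta\sqrt t/4$ gives
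\[
\E p_{t+1,i}\le\exp\Big(-\frac{\delta^2t}{32\log(t/L)}\Big)+\exp\Big(-\frac{\delta\sqrt{Lt}}2\Big).
\]
Write $t=y\tau$ with $y\ge1$. Then
\[
\log(t/L)\le\log(2^{11}y)+3\log(e/\delta)\le16\sqrt y\,\log(e/\delta),
\]
so both exponentials are at most $N^{-4\sqrt y}$. The experts with $\Delta_i\ge\delta$ thus have total expected weight at most $2N^{1-4\sqrt y}\le2e^{-\sqrt{t/\tau}}$ on round $t+1$. These bounds sum over $t$ to at most $4\tau$. Adding the earlier rounds,
\[
W(\delta):=\E\sum_{t\ge1}\sum_{i:\Delta_i\ge\delta}p_{t,i}\le1+5\tau+\frac{2^{10}C}{\delta^2}=O\Big(\frac{L\log(e/\Delta)+C}{\delta^2}\Big).
\]
The upper bound follows from $\E[\preg_T]\le\Delta W(\Delta)+\int_\Delta^1W(\delta)\,d\delta$.
\end{proof}

\subsection{Dependence on the number of experts}\label{sec:dim}

\begin{proof}[Proof of Theorem~\ref{thm:dimension}]
If $\psi$ is steep, then $A_\psi(N)=\infty$ for all $N$ by Lemma~\ref{lem:steps}, and the series is zero. Otherwise take $N=2^j$ and $m=N/2$. Since $\varphi_m(1/2)=0$, the mean value theorem gives $x\in(1/2,2/3)$ with $\varphi_m'(x)=6\varphi_m(2/3)$. Lemma~\ref{lem:steps} then yields
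\[
A_\psi(N)^{-2}\le\frac{24}\beta\,\varphi_m'(x)=\frac{144}\beta\Big(\psi'\Big(\frac4{3N}\Big)-\psi'\Big(\frac2{3N}\Big)\Big).
\]
The right side telescopes over $j\ge1$ to $144\,h(2/3)/\beta$. The statement about the limit superior follows because $\sum_{j\ge2}1/(j\log j)$ diverges.

For the converse, take a potential with
\[
\psi''(x)=\sum_{l\ge1}a_l^{-2}\,2^le^{-2^lx}.
\]
It is not steep, since $H\le\sum_la_l^{-2}$. Let $N=2^j$. Keeping only the term with the largest $l\le j$ such that $2^lx\le2$, we get $\psi''(x)\ge e^{-2}a_j^{-2}\min\{N,1/x\}$. Thus every $p$ in the relative interior of $\mathcal S_N$ satisfies
\[
\sum_i\frac1{\psi''(p_i)}\le e^2a_j^2\sum_i\Big(\frac1N+p_i\Big)=2e^2a_j^2 .
\]
By the Cauchy--Schwarz inequality, $R$ is $(2e^2a_j^2)^{-1}$-strongly convex with respect to $\|\cdot\|_1$. Lemma~\ref{lem:std} with $\eta_t=1/(a_j\sqrt t)$ gives $\reg_T\le(2H+2e^2)\,a_j\sqrt T$.
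\end{proof}

\end{document}
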